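# Linear invertible generative models for compressive sensing: matching bounds on forward and inverse passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible generators are accurate priors for compressive sensing, but recovery with them is slow, and the standard method never evaluates the inverse. We determine how far this cost can be reduced in the linear model of Asim et al. (2020), with $m$ noiseless Gaussian measurements and a black-box generator of condition number at most $\kappa$. The benchmark is the error of least squares over the top $(1-\varepsilon)m$ singular directions. With $T$ passes in one direction, forward or inverse, the benchmark can be met within a factor $1+\kappa^2/T^2$. A two-stage method that uses both directions achieves the factor $O(1+\kappa^2/(\varepsilon^2T^4))$. We construct generators showing that no adaptive randomized algorithm improves either $T$-dependent term by more than a constant. These lower bounds hold for $\varepsilon\le1/2$ and $T\ge1/\varepsilon$, at any fixed undersampling ratio up to $1/2$, in sufficiently high dimension. In that regime, when $\kappa\varepsilon$ is large, the inverse lowers the worst-case number of passes from $\Theta(\kappa)$ to $\Theta(\sqrt{\kappa/\varepsilon})$.

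## 1 Introduction

| Available maps | Achievable error$/E_k$ | Unavoidable error$/E_k$ | Passes to reach $2E_k$ |
|---|---|---|---|
| $G,\ G^{\mathrm T}$ | $1+\kappa^2/T^2$ | $c\delta\kappa^2/T^2$ | $\Theta(\kappa)$ |
| $G^{-1},\ G^{-\mathrm T}$ | $1+\kappa^2/T^2$ | $c\delta\kappa^2/T^2$ | $\Theta(\kappa)$ |
| All four | $(1+C\kappa/(\varepsilon T^2))^2$ | $c\delta\kappa^2/(\varepsilon^2T^4)$ | $\Theta(\sqrt{\kappa/\varepsilon})$ |

*Table 1. Worst-case recovery with $T$ passes through a linear generator. The benchmark $E_k$, with $k=(1-\varepsilon)m$, is defined in (1). The lower bounds assume $m/n\to\delta\le1/2$, $\varepsilon\le1/2$, $T\ge1/\varepsilon$ and large $n$. The last column is for fixed $\delta$ and large $\kappa\varepsilon$.*

Generative priors allow signals to be recovered from few linear measurements (Bora et al., 2017). Asim et al. (2020) showed that invertible generators such as Glow (Kingma & Dhariwal, 2018) are effective priors with no representation error. For a linear invertible generator, they also bounded the error of the maximum likelihood estimate by a tail sum of squared singular values.

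A drawback of these priors is their cost at inversion time. Asim et al. report about 11 minutes of GPU time for recovery at resolution $128\times128$, and they ask how to balance representation error against ease of inversion. Their method searches latent space using forward passes and backpropagation. Invertibility guarantees that every signal is in the range, but the inverse map is never called, although the architecture provides it cheaply.

Later work has refined the statistical picture. Jalal et al. (2021) proved that posterior sampling is nearly optimal for general priors. Li & Hand (2026) showed that truncating a linear generator never lowers the expected error. Epperly & Webber (2026) gave a sharp analysis of the randomized SVD, whose error equals that of the linear model. These results do not limit the number of evaluations of the generator. Such limits are studied for linear equations (Nemirovsky, 1992; Braverman et al., 2020), where order $\kappa$ products with a matrix and its transpose are necessary (Dereziński et al., 2026). Those lower bounds do not settle the present question, since one call to the inverse solves a linear system.

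In this paper, we count the passes needed for recovery with and without the inverse. For linear generators and noiseless Gaussian measurements, we make three contributions.

- We give a two-stage method whose error bound contains $T^{-4}$ in place of the $T^{-2}$ of accelerated descent.
- We prove a lower bound for all $T$-pass algorithms and every finitely supported limiting spectrum, as the dimension grows.
- We construct spectra for which the two bounds match in their dependence on $\kappa$, $T$ and $\varepsilon$, in the regime of Table 1.

## 2 Method

Let $G\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and put $\Sigma=GG^{\mathrm T}$. The signal is $x_0=Gz_0$ with $z_0\sim\mathcal N(0,I_n)$. We observe $y=Ax_0$, where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and $m<n$. Let $P$ be the orthogonal projection onto the row space of $A$, and let $Q=I-P$. Knowing $y$ is equivalent to knowing $\bar y=Px_0$. The *error* of an estimate $\tilde x$ is $\mathbb E\|\tilde x-x_0\|^2$, averaged over $A$, $x_0$ and any internal randomness. The letters $c,C$ denote positive absolute constants.

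The maximum likelihood estimate $\hat x$ minimizes $\|G^{-1}x\|$ subject to $Ax=y$. It is also the posterior mean, so its error $E_*$ is the least possible. For $2\le k\le m-2$,

$$E_*\le E_k:=\Big(1+\frac{k}{m-k-1}\Big)\sum_{i>k}\sigma_i^2. \tag{1}$$

This bound comes from Halko et al. (2011), and the guarantee of Asim et al. follows from the case $k=m-2$. The quantity $E_k$ is exactly the error of least squares over the top $k$ left singular vectors (Li & Hand, 2026). We call $\varepsilon=(m-k)/m$ the *slack*.

For a convex quadratic $F$ whose Hessian has norm at most $L$, we use the classical Chebyshev iteration

$$w_{j+1}=w_j+\frac{2j-1}{2j+3}(w_j-w_{j-1})-\frac{4(2j+1)}{(2j+3)L}\nabla F(w_j),\qquad w_{-1}=w_0. \tag{2}$$

Our method runs it twice.

**Stage 1 (latent space).** Starting at $z=0$, take $t$ steps on $F(z)=\frac12\|PGz-\bar y\|^2$ with $L=\|PG\|^2$. From the final iterate $z$, form $x^{(1)}=\bar y+QGz$.

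**Stage 2 (signal space).** Starting at $x^{(1)}$, take $t$ steps on $F(x)=\frac12\|G^{-1}x\|^2$ within the affine space $\{x:Ax=y\}$. The gradient is $QG^{-\mathrm T}G^{-1}x$, and $L=\sigma_n^{-2}$. Return the final iterate $x^{(2)}$.

Stage 1 uses the objective and initialization of Asim et al., with the rows of $A$ orthonormalized. Stage 2 increases the likelihood of the resulting signal. Neither stage depends on $k$.

### 2.1 Details of the Access Model

A *pass* applies one of $G$, $G^{\mathrm T}$, $G^{-1}$, $G^{-\mathrm T}$ to a chosen vector. The transposes represent backpropagation. *Forward access* permits the first two maps, *inverse access* the last two, and *two-way access* all four.

A $T$-pass algorithm is given $A$, $y$, the singular values of $G$, and the step-size parameter $\|PG\|$. It makes at most $T$ adaptive passes. It may be randomized, and all other computation is free. Each stage above costs $2t$ passes.

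## 3 Theory

Our first theorem holds in every dimension.

**Theorem 1.** *Suppose $\sigma_1/\sigma_n\le\kappa$, and let $T\ge1$ be an integer.*

*(a) With $t=\lfloor T/2\rfloor$, Stage 1 alone has error at most $(1+\kappa^2/T^2)E_*$. The same holds for Stage 2 alone, started at $\bar y$.*

*(b) With $t=\lfloor T/4\rfloor$, for every $2\le k\le m-12$ and $\varepsilon=(m-k)/m$, the two stages together satisfy*

$$\mathbb E\|x^{(2)}-x_0\|^2\le\Big(1+\frac{C\kappa}{\varepsilon T^2}\Big)^2E_k.$$

Our main result is that these rates cannot be improved.

**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1/2]$, $\kappa\ge1$, an integer $T\ge1/\varepsilon$, and one of the three kinds of access. Let $m/n\to\delta$ and $(m-k)/m\to\varepsilon$. For all sufficiently large $n$ there are singular values in $[1,\kappa]$ such that every $T$-pass algorithm, on some $G$ with those singular values, has error at least*

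$$c\delta\,\frac{\kappa^2}{T^2}\,E_k\quad\text{under forward or inverse access},\qquad c\delta\,\frac{\kappa^2}{\varepsilon^2T^4}\,E_k\quad\text{under two-way access}.$$

Some restriction on the dimension is necessary, because $m+1$ passes suffice to form $AG$ and compute $\hat x$.

The last column of Table 1 follows. Fix $\delta$ and suppose $\kappa\varepsilon$ exceeds a large constant depending on $\delta$. Theorem 1 reaches $2E_k$ with $\lceil\kappa\rceil$ passes in one direction, or $O(\sqrt{\kappa/\varepsilon})$ passes in both. Theorem 2 rules out sufficiently small multiples of these counts.

The gain from the inverse depends on the slack. For $T\ge2$, take $\varepsilon=1/T$ in Theorem 2 and use $E_k\ge E_*$. Together with Theorem 1(a), this shows that, for fixed $\delta$ and large $n$, *the best worst-case ratio to the exact error $E_*$ is $\Theta(1+\kappa^2/T^2)$ under all three kinds of access*.

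Theorem 2 is derived from a bound for individual spectra. Let $\nu$ be a finitely supported probability measure on $(0,\infty)$. Let $\mathcal F_d\subset L^2(\nu)$ be the span of the functions $s\mapsto s^i$, where $0\le i\le d$ for forward access, $-d\le i\le0$ for inverse access, and $|i|\le d$ for two-way access. For $d\ge1$, let $\mathcal E_d$ be the orthogonal complement of $\mathcal F_{d-1}$ in $\mathcal F_d$.

**Theorem 3.** *Fix $T$, let $m/n\to\delta\in(0,1)$, and put $\theta=\delta/(1-\delta)$. Suppose the $\sigma_i^2$ lie in the support of $\nu$ and their empirical distribution converges to $\nu$. Draw the left and right singular vectors of $G$ independently from Haar measure. For any $\varphi$ with $\int\varphi\,d\nu=1$, let $\varphi_d$ be its projection onto $\mathcal E_d$, and set*

$$U_T=\sum_{j\ge0}\ \sum_{\substack{d_1,\dots,d_j\ge1\\ d_1+\dots+d_j\le T}}\ \prod_{i=1}^j\theta\|\varphi_{d_i}\|^2,$$

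*where the term $j=0$ equals $1$. Then the outputs $\tilde x$ of any sequence of $T$-pass algorithms satisfy*

$$\liminf_{n\to\infty}\frac1n\,\mathbb E\|\tilde x-x_0\|^2\ge\frac{1-\delta}{U_T\int\varphi(s)^2s^{-1}\,d\nu(s)},$$

*where the expectation also averages over $G$.*

For example, let $\nu$ put mass $\delta$ at $\kappa^2>1$ and the rest at $1$. Taking $\varphi=\delta^{-1}\mathbf 1_{\{\kappa^2\}}$ gives $U_T=T+1$ and the lower bound $\delta(1-\delta)\kappa^2/(T+1)$.

Several ingredients have precedents. The polynomials behind (2) are classical (Nemirovsky, 1992). Running two methods in sequence so that their rates multiply is a known way to make gradients small (Nesterov, 2012; Kim & Fessler, 2021). Extended Krylov methods use a matrix and its inverse to approximate matrix functions, with a similar square-root gain (Druskin & Knizhnerman, 1998). Our Lemma 1 adapts the block Krylov reduction of Chewi et al. (2023). Related estimation lower bounds for first-order methods appear in Celentano et al. (2020). To our knowledge, the recovery guarantee in Theorem 1(b) and the lower bounds in Theorems 2 and 3 are new.

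All proofs are in the Appendix.

## 4 Discussion

For linear generators, invertibility has a computational benefit in addition to removing representation error, and Theorems 1 and 2 give its worst-case size.

*Why do the rates of the two stages multiply?*

The optimal estimate applies a matrix that maps the measured part of the signal to the unmeasured part. Stage 1 damps the input side of this matrix, and Stage 2 damps its output side. Each contributes a factor $1/T$ to the norm of the remaining error.

*What makes a generator hard?*

Recovery requires separating the large singular values from the small ones. We arrange the large ones to resist polynomials in $\Sigma$ and the small ones to resist polynomials in $\Sigma^{-1}$. One separation then costs about $\varepsilon T$ passes. With slack $\varepsilon$, about $1/\varepsilon$ alternations between separating and enforcing the measurements are needed. The sum $U_T$ accounts for every way of dividing the passes among these alternations.

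*What does this imply for nonlinear generators?*

The lower bounds apply to any black-box method, including L-BFGS, on any class of generators that contains the linear ones of condition number at most $\kappa$. The upper bounds are proved only for linear generators and noiseless measurements, and we have run no experiments. Asim et al. found signal-space likelihood optimization difficult for Glow. Whether it becomes useful after a latent-space warm start remains open.

## References

- Asim, M., Daniels, M., Leong, O., Ahmed, A., Hand, P. Invertible generative models for inverse problems: mitigating representation error and dataset bias. ICML, 2020. arXiv:1905.11672.
- Bora, A., Jalal, A., Price, E., Dimakis, A. Compressed sensing using generative models. ICML, 2017.
- Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. The gradient complexity of linear regression. COLT, 2020.
- Celentano, M., Montanari, A., Wu, Y. The estimation error of general first order methods. COLT, 2020.
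- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. FOCS, 2023.
- Collins, B., Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
- Dereziński, M., Epperly, E., Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Druskin, V., Knizhnerman, L. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.*, 1998.
- Epperly, E., Webber, R. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- Halko, N., Martinsson, P.-G., Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- Jalal, A., Karmalkar, S., Dimakis, A., Price, E. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.
- Kim, D., Fessler, J. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.
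- Kingma, D., Dhariwal, P. Glow: generative flow with invertible 1×1 convolutions. NeurIPS, 2018.
- Li, Z., Hand, P. Full-model optimality for tunable linear generative priors in compressed sensing. arXiv:2609.02790, 2026.
- Nemirovsky, A. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Nesterov, Y. How to make the gradients small. *Optima* 88, 2012.
- Voiculescu, D., Dykema, K., Nica, A. *Free Random Variables*. AMS, 1992.

## 5 Appendix

### 5.1 Proofs

**Proof of Theorem 1.** Put $N=2t+1$, and define the polynomial $r_t$ of degree $t$ by

$$r_t(\sin^2\vartheta)=\frac{\sin N\vartheta}{N\sin\vartheta}.$$

On $[0,1]$ it satisfies $|r_t(u)|\le1$ and $u\,r_t(u)^2\le N^{-2}$. The identity $\sin(N+2)\vartheta+\sin(N-2)\vartheta=2\cos2\vartheta\,\sin N\vartheta$ shows that (2) gives

$$w_t-w_*=r_t(H/L)(w_0-w_*),$$

where $H$ is the Hessian and $w_*$ is any minimizer.

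Fix $A$. Regard $H_1=P\Sigma P$ as an operator on the range of $P$, and $H_2=Q\Sigma^{-1}Q$ as an operator on the range of $Q$. Then $\bar y$ has covariance $H_1$, and

$$\hat x=\bar y+M\bar y,\qquad M=Q\Sigma H_1^{-1}.$$

The posterior covariance is $H_2^{-1}$. Hence the conditional error of $\hat x$ is $e=\operatorname{tr}H_2^{-1}$, and $\mathbb E e=E_*$.

Let $R_1=r_t(H_1/\|PG\|^2)$ and $R_2=r_t(\sigma_n^2H_2)$. Both are contractions, and

$$\|H_1^{1/2}R_1\|\le\frac{\|PG\|}{N},\qquad\|R_2\|_F\le\frac{\sqrt e}{\sigma_nN}. \tag{3}$$

Using the minimizer $G^{\mathrm T}H_1^{-1}\bar y$ in Stage 1 gives $\hat x-x^{(1)}=MR_1\bar y$. Stage 2 multiplies this difference by $R_2$. Since $x_0-\hat x$ is centered and independent of $\bar y$,

$$\mathbb E\big[\|x^{(2)}-x_0\|^2\mid A\big]=e+\|R_2MH_1^{1/2}R_1\|_F^2. \tag{4}$$

Omitting a stage replaces its factor $R_i$ by the identity.

*Part (a).* Here $N\ge T$. We have $e=\|(Q-MP)G\|_F^2\ge\sigma_n^2\|M\|_F^2$. By (3), the last term of (4) for Stage 1 alone is at most $\kappa^2e/N^2$. Next, $MH_1M^{\mathrm T}$ is the covariance of $Q\hat x$, so $\|MH_1^{1/2}\|\le\sigma_1$. By (3), the same bound holds for Stage 2 alone. Averaging over $A$ proves (a).

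*Part (b).* Here $N\ge T/3$. Write $\Delta=\sum_{i>k}\sigma_i^2$. As the $R_i$ are contractions, (4) is at most $\operatorname{tr}\Sigma$. If $\Delta>m\sigma_1^2$, then $\operatorname{tr}\Sigma\le(1+k/m)\Delta\le E_k$, and we are done. So assume $\Delta\le m\sigma_1^2$, which gives $\|G\|_F^2\le2m\sigma_1^2$.

Let the columns of $W$ be the top $k$ left singular vectors. Put $G'=(I-WW^{\mathrm T})G$ and $M_k=QW(AW)^+A$. The estimate $\bar y+M_k\bar y$ has residual $Q(x_0-W(AW)^+Ax_0)$. Its conditional error is therefore at most

$$e_k:=\Delta+\|(AW)^+AG'\|_F^2.$$

That error also equals $e+\|(M-M_k)H_1^{1/2}\|_F^2$. Splitting $M=(M-M_k)+M_k$ and using (3), we obtain

$$\|R_2MH_1^{1/2}R_1\|_F\le\sqrt{e_k-e}+\zeta\sqrt e,\qquad\zeta=\frac{\|PG\|\,\|A\|\,\|(AW)^+\|}{\sigma_nN^2}.$$

Thus (4) is at most $(1+\zeta)^2e_k$.

To average over $A$, we use the following facts from Halko et al. (2011, Propositions 10.1, 10.2 and 10.4). For a standard Gaussian matrix $\Omega$ and fixed matrices $X,Y$,

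$$\mathbb E\|X\Omega Y\|_F^2=\|X\|_F^2\|Y\|_F^2,\qquad\mathbb E\|X\Omega Y\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|.$$

If $\Omega$ is $l\times(l+p)$ with $l\ge2$ and $p\ge4$, then $\mathbb E\|\Omega^+\|_F^2=l/(p-1)$, and for $u\ge1$,

$$\mathbb P\Big(\|\Omega^+\|_F\ge u\sqrt{12l/p}\Big)\le4u^{-p},\qquad\mathbb P\Big(\|\Omega^+\|\ge\frac{3u\sqrt{l+p}}{p+1}\Big)\le u^{-p-1}.$$

The matrices $AW$ and $AG'$ are independent, so $\mathbb E e_k=E_k$. Because $m-k\ge12$, these facts and Gaussian concentration give the following bounds on $L^{10}$ norms.

| Variable | $\sqrt{e_k}$ | $\lVert(AW)^+\rVert$ | $\lVert A\rVert$ | $\lVert AG\rVert$ | $\lVert A^+\rVert$, if $n>2m$ |
|---|---|---|---|---|---|
| Bound | $C\sqrt{E_k}$ | $C/(\varepsilon\sqrt m)$ | $C\sqrt n$ | $C\sigma_1\sqrt m$ | $C/\sqrt n$ |

Use $\|PG\|\le\sigma_1$ when $n\le2m$, and $\|PG\|\le\|A^+\|\|AG\|$ otherwise. In both cases Hölder's inequality gives

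$$(\mathbb E\,\zeta^2e_k)^{1/2}\le\frac{C\kappa}{\varepsilon N^2}\sqrt{E_k}.$$

The triangle inequality in $L^2$ completes the proof. ∎

**Proof of Theorem 3.** We first describe the limiting space. Let $\mathcal F$ be the finite-dimensional algebra of real functions on the support of $\nu$, and let $s\in\mathcal F$ be the identity function. Let $\mathcal A$ be the unital algebra freely generated by $\mathcal F$ and an idempotent, also written $P$. Its involution $*$ reverses products. Each $a\in\mathcal A$ defines a matrix by substituting $\Sigma$ for $s$, and we write $av$ for the action of this matrix on a vector $v$. Its operator norm is bounded uniformly in $n$.

Let $\tau$ be the free product trace on $\mathcal A$ with $\tau(f)=\int f\,d\nu$ and $\tau(P)=\delta$. Set

$$\langle a,a'\rangle=\tau(a^*a'),\qquad S=\frac{P-\delta}{\sqrt{\delta(1-\delta)}}.$$

We use two standard facts.

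**(F1)** (Voiculescu et al., 1992.) The algebra $\mathcal A$ is spanned by the words
$$S^\eta f_1Sf_2S\cdots f_jS\,f,$$
where $\eta\in\{0,1\}$, $j\ge0$, the $f_i\in\mathcal F$ have mean zero, and $f\in\mathcal F$ is arbitrary. Words of different shapes $(\eta,j)$ are orthogonal. For words of the same shape, the inner product is the product of the $L^2(\nu)$ inner products of corresponding functions. In particular, the inner product is positive definite.

**(F2)** (Asymptotic freeness under Haar orthogonal conjugation; Collins & Śniady, 2006.) For each $a\in\mathcal A$, the normalized trace of the corresponding matrix converges in probability to $\tau(a)$.

Let $J$ be $\{1\}$, $\{-1\}$ or $\{1,-1\}$ for forward, inverse or two-way access, respectively. Let $\mathcal W_T$ be the span of all products of $P$ and the letters $s^i$, $i\in J$, that contain at most $T$ of the latter. By Lemma 1 below, it suffices to bound the distance from $\sqrt s$ to $\mathcal W_TP\sqrt s$.

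This subspace is contained in the span of $P\sqrt s$ and the elements

$$S^\eta f_1S\cdots f_{j-1}Sf_j\,P\sqrt s,\qquad j\ge1,\quad f_i\in\mathcal E_{d_i},\quad d_1+\dots+d_j\le T. \tag{5}$$

This follows by induction on the number of letters. Left multiplication by $S$ preserves the span, because $S^2\in\operatorname{span}(1,S)$ and $SP$ is a multiple of $P$. Left multiplication by $s^i$ raises the total degree by at most one, because $s^i\mathcal F_d\subset\mathcal F_0\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_{d+1}$.

We now exhibit a vector orthogonal to all these elements. Put $\psi=\varphi/\sqrt s$ and

$$\rho=(1-\sqrt\theta\,S)\sum_{j\ge0}(-\sqrt\theta)^j\sum_{\substack{d_1,\dots,d_j\ge1\\d_1+\dots+d_j\le T}}\varphi_{d_1}S\cdots\varphi_{d_j}S\,\psi.$$

Since $1-\sqrt\theta S=(1-P)/(1-\delta)$, we have $\rho\perp P\sqrt s$.

Next, $P$ is a multiple of $\sqrt\theta+S$. Up to a scalar, the element (5) is therefore

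$$\sqrt\theta\;S^\eta f_1S\cdots f_{j-1}S\,(f_j\sqrt s)\;+\;S^\eta f_1S\cdots f_jS\,\sqrt s.$$

Let $\pi=\prod_{i=1}^j\langle f_i,\varphi\rangle$. Note that $\langle f_j\sqrt s,\psi\rangle=\langle f_j,\varphi\rangle$ and $\langle\sqrt s,\psi\rangle=1$. By (F1), the inner products of the two terms with $\rho$ are

$$\sqrt\theta\,(-\sqrt\theta)^{\eta+j-1}\pi\qquad\text{and}\qquad(-\sqrt\theta)^{\eta+j}\pi.$$

They cancel, so $\rho\perp\mathcal W_TP\sqrt s$.

Finally, (F1) gives $\langle\rho,\sqrt s\rangle=1$ and $\|\rho\|^2=(1+\theta)U_T\|\psi\|^2$. By Cauchy–Schwarz, the squared distance is at least $1/\|\rho\|^2$. Since $1+\theta=1/(1-\delta)$, this is the stated bound. ∎

**Proof of Theorem 2.** Put $K=\kappa^2$, $\gamma=10^{-3}$ and $D=\lceil\varepsilon T\rceil\le2\varepsilon T$. Define

$$(b,a)=\begin{cases}(1,\ \gamma K/D^2)&\text{for forward access},\\ (D^2/\gamma,\ K)&\text{for inverse access},\\ (D^2/\gamma,\ \gamma K/D^2)&\text{for two-way access}.\end{cases} \tag{6}$$

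In each case it suffices to show that the ratio of the error to $E_k$ has limit inferior at least $c\delta\varepsilon^2a/b$, along every sequence of algorithms.

If $a\le b$, take $G=I$. Every estimate has error at least $n-m$, while $\limsup E_k/n\le1/\varepsilon$. The limiting ratio is at least $\varepsilon/2$, which suffices.

Now assume $b<a$. Let $I_-=[1,b]$ and $I_+=[a,K]$. Lemma 2 below supplies a finitely supported signed measure $\ell$ on $I_-\cup I_+$ that annihilates the powers spanning $\mathcal F_D$. Its restrictions $\ell_\pm$ to $I_\pm$ have masses $\pm1$ and total variations $\Lambda_\pm$, with $\Lambda_\pm^2\le7/6$. Set

$$w=(1-\varepsilon)\delta,\qquad\nu=w\,\frac{|\ell_+|}{\Lambda_+}+(1-w)\,\frac{|\ell_-|}{\Lambda_-},\qquad\varphi=\frac{\mathbf 1_{I_+}}{w}.$$

Choose the $\sigma_i^2$ in the support of $\nu$, with exactly $k$ of them in $I_+$ and with empirical distribution converging to $\nu$. Then

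$$\limsup_n\frac{E_k}{n}\le\frac b\varepsilon,\qquad\int\frac{\varphi^2}{s}\,d\nu\le\frac1{wa}. \tag{7}$$

It remains to bound $U_T$. We have $\|\varphi-1\|^2=(1-w)/w$, and hence

$$\theta\|\varphi-1\|^2=1+\frac{\varepsilon}{(1-\delta)(1-\varepsilon)}\le1+4\varepsilon\le3.$$

The function $h=(1-w)\,d\ell/d\nu$ is orthogonal to $\mathcal F_D$. Expanding the square on $I_+$ and $I_-$ separately gives

$$\|\varphi-1-h\|^2=(1-w)^2\Big(\frac{\Lambda_+^2-1}{w}+\frac{\Lambda_-^2-1}{1-w}\Big)\le\frac16\|\varphi-1\|^2.$$

The squared norm of the projection of $\varphi-1$ onto $\mathcal F_D$ obeys the same bound. Therefore

$$\alpha:=\theta\sum_{d=1}^D\|\varphi_d\|^2\le\frac12,\qquad\beta:=\theta\sum_{d>D}\|\varphi_d\|^2\le1-\alpha+4\varepsilon.$$

A sequence $(d_1,\dots,d_j)$ with sum at most $T$ has at most $T/D\le1/\varepsilon$ entries larger than $D$. If it has $i$ such entries, the others form $i+1$ possibly empty runs. Summing over all possibilities for one run gives at most $\sum_{l\ge0}\alpha^l=1/(1-\alpha)$. Thus

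$$U_T\le\sum_{0\le i\le1/\varepsilon}\frac{\beta^i}{(1-\alpha)^{i+1}}\le2\sum_{0\le i\le1/\varepsilon}(1+8\varepsilon)^i\le\frac C\varepsilon.$$

By Theorem 3 and (7), the error averaged over the singular vectors, divided by $E_k$, has limit inferior at least $c\delta\varepsilon^2a/b$. For each algorithm, some choice of singular vectors gives at least the average error. ∎

### 5.2 Supplementary Lemmas

The first lemma reduces arbitrary adaptive algorithms to products of $P$ and powers of $\Sigma$.

**Lemma 1.** *In the setting of Theorem 3,*
$$\liminf_{n\to\infty}\frac1n\mathbb E\|\tilde x-x_0\|^2\ge\operatorname{dist}^2\big(\sqrt s,\ \mathcal W_TP\sqrt s\big).$$

**Proof.** Condition on $A$ and on the algorithm's random seed. We may assume that exactly $T$ passes are made and that $n$ is large. Write $G=\Sigma^{1/2}V$, with $V$ Haar orthogonal and independent of $\Sigma$. Then $x_0=\Sigma^{1/2}g$, where $g=Vz_0$ is standard Gaussian and independent of $G$.

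*Explored subspaces.* We maintain a $P$-invariant subspace $X$ of signal space and a subspace $Z$ of latent space, both determined by the transcript. Initially $X=\operatorname{span}(\bar y)$ and $Z=\{0\}$.

Before each pass, adjoin three *fresh* unit vectors orthogonal to the current spaces. One lies in the range of $P$, one in the range of $Q$, and one in latent space. Choose them measurably so that the query lies in the enlarged $X$ or $Z$. After the pass, adjoin a latent response to $Z$, or the $P$- and $Q$-components of a signal response to $X$. Both dimensions remain $O(T)$.

*Symmetry.* Pairs $(O,O')$ of orthogonal matrices with $OP=PO$ act on $\omega=(G,x_0)$ by $\omega\mapsto(OGO'^{\mathrm T},Ox_0)$. This action preserves the law of $\omega$ and the value of $\|PG\|$. We claim that, given the transcript, the law of $\omega$ is invariant under the pairs that fix $X$ and $Z$ pointwise.

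Suppose the current conditional law is invariant under a compact group $\Gamma$, and an equivariant observation $o(\omega)$ is revealed. Represent $\omega$ as $h\omega'$, where $\omega'$ has the same law and $h$ is independent and Haar on $\Gamma$. Given $\omega'$ and the observed value, $h$ is uniform on a coset of the stabilizer of that value. The new conditional law is therefore invariant under this stabilizer. The initial data $(\bar y,\|PG\|)$ are equivariant, and so is each response under the subgroup fixing its query. The claim follows by induction.

Take $O'=I$, and let $O$ be the identity on $X$ and minus the identity on $X^\perp$. The claim shows that the posterior mean of $x_0$ lies in the final space $X$. Hence

$$\mathbb E\|\tilde x-x_0\|^2\ge\mathbb E\operatorname{dist}^2(x_0,X). \tag{8}$$

*A larger subspace.* List the fresh vectors in order as $v_1,\dots,v_{3T}$, replacing each latent one by its image under $V$. Let $\Pi_j$ be $P$, $1-P$ or $1$ according to the type of $v_j$, so that $\Pi_jv_j=v_j$. Once latent vectors are identified with their images under $V$, every pass acts as $\Sigma^{i/2}$ for some $i\in J$.

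Let $\mathcal A_t$ be the finite-dimensional span of products of at most $2t$ elements of $\mathcal F\cup\{P\}$, and put $N_t=\sum_j\mathcal A_t\Pi_jv_j$. By induction, after $t$ passes,

$$X\subset\mathcal W_tP\sqrt s\,g+N_t,\qquad VZ\subset\sum_{i\in J}s^{i/2}\,\mathcal W_tP\sqrt s\,g+N_t. \tag{9}$$

*Limiting inner products.* For every fixed $a\in\mathcal A$ and $i<j$, we claim that, in probability,

$$\frac{g^{\mathrm T}ag}{n}\to\tau(a),\qquad\frac{v_j^{\mathrm T}ag}{\sqrt n}\to0,\qquad v_j^{\mathrm T}av_i\to0,\qquad v_j^{\mathrm T}av_j\to\frac{\tau(a\Pi_j)}{\tau(\Pi_j)}. \tag{10}$$

The first limit follows from (F2) and the independence of $g$ and $\Sigma$.

For the others, consider the moment when $v_j$ is chosen. Apply to $\omega$ an independent Haar orthogonal transformation of the unexplored part of the space from which it is chosen. By the symmetry claim, this does not change the conditional law of $\omega$. On the inner products in (10), its effect is to replace $v_j$ by a vector that, given $\omega$ and the past, is uniform on the unit sphere of a subspace of codimension $O(T)$ in the range of $\Pi_j$.

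Such a vector has inner product $O(n^{-1/2})$ in $L^2$ with any fixed unit vector. Its quadratic form in a bounded matrix is within $O(n^{-1/2})$, in $L^2$, of the normalized trace over the range of $\Pi_j$. Together with (F2), this proves (10).

Fix bases of $\mathcal W_TP\sqrt s$ and of each $\mathcal A_T\Pi_j$. Apply them to $g/\sqrt n$ and to $v_j$, respectively. By (10) and (F1), the Gram matrix of the resulting vectors converges to a positive definite block diagonal matrix. Their inner products with $x_0/\sqrt n$ also converge, and the limits vanish outside the first block. The squared distance from $x_0/\sqrt n$ to their span therefore converges in probability to $\operatorname{dist}^2(\sqrt s,\mathcal W_TP\sqrt s)$. The lemma follows from (8), (9) and Fatou's lemma. ∎

The second lemma provides the hard spectrum, using the standard duality between polynomial approximation and moment conditions.

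**Lemma 2.** *Let $b<a$ be as in (6), with $I_-=[1,b]$ and $I_+=[a,K]$. There is a finitely supported signed measure $\ell$ on $I_-\cup I_+$ that annihilates the powers of $s$ spanning $\mathcal F_D$ and satisfies $\ell(I_\pm)=\pm1$ and $|\ell|(I_\pm)\le1.07$.*

**Proof.** Let $\chi=\pm1$ on $I_\pm$. We first show that no combination $p$ of the permitted powers satisfies $|p-\chi|\le0.97$ on $I_-\cup I_+$. Such a $p$ would have $|p|\le2$ there, and $p(a)-p(b)\ge0.06$.

Write
$$p(s)=p_0+p_+(s/K)+p_-(1/s),$$
where $p_0$ is constant and $p_\pm$ are polynomials of degree at most $D$ vanishing at $0$. Under forward access $p_-=0$, and under inverse access $p_+=0$. Let $B_\pm=\max_{[0,1]}|p_\pm|$ and $B=B_++B_-$.

Markov's inequality for polynomials gives $|p_\pm'|\le2D^2B_\pm$ on $[0,1]$. Hence

$$|p_+(s/K)|\le2\gamma B_+\ \text{ for }0\le s\le a,\qquad|p_-(1/s)|\le2\gamma B_-\ \text{ for }s\ge b.$$

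It follows that $|p-p_0|\le2\gamma B$ on $[b,a]$, and so $|p_0|\le2+2\gamma B$.

Since $2\gamma<1$, the maximum $B_+$ is attained at a point $s/K$ with $s\in I_+$. This gives $B_+\le2+|p_0|+2\gamma B_-$. Likewise $B_-\le2+|p_0|+2\gamma B_+$. Adding these yields $B\le8+6\gamma B$, so $B\le9$. But then $p(a)-p(b)\le4\gamma B\le0.036$, a contradiction.

Now consider the span of $\chi$ and the permitted powers, with the supremum norm on $I_-\cup I_+$. The linear functional that vanishes on the powers and takes the value $2$ at $\chi$ has norm at most $2/0.97<2.07$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. The functional is therefore represented by a finitely supported measure $\ell$ of total variation less than $2.07$.

From $\int1\,d\ell=0$ and $\int\chi\,d\ell=2$ we get $\ell(I_\pm)=\pm1$. Each restriction thus has total variation at least $1$, and consequently at most $1.07$. ∎
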